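\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,array}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ERR}{\mathrm{ERR}}

\title{Worst-Case Limits of Per-User Request Prediction for Video Caching with Poisson User Activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated video caching lets each user predict \emph{what} it will request, but not \emph{when} it will be active. This paper determines how close such predictions can bring a shared cache to the offline optimum. We consider one cache holding $k$ unit-size items and $U\ge2$ users with arbitrary, possibly overlapping, content sequences. Users become active according to independent Poisson clocks, which are independent of the content and have known rates within a constant factor of each other. If each user forecasts $H$ requests ahead with error rate $\eta$, the minimax hit-ratio gap to the offline optimum is $\Theta(\min\{1,\sqrt{U/k}+k/(UH)+\eta\})$. With exact forecasts of unlimited horizon, the optimal competitive ratio for expected backhaul traffic is $\Theta(1+(V/k)\log V)$, where $V=\min\{U,k\}$. The ratio is therefore bounded exactly when $k=\Omega(U\log U)$, whereas it is known to be of order $\log k$ under adversarial activity. Predicting only the next request, even perfectly, leaves a constant worst-case gap for every $U\ge2$ and $k$.
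\end{abstract}

\begin{IEEEkeywords}
Competitive analysis, per-user prediction, random interleaving, sporadic requests, video caching.
\end{IEEEkeywords}

\section{Introduction}
\noindent
An edge cache relieves the backhaul by keeping a video from one request until the next \cite{golrezaei}. If the entire request stream were known, the best policy would be Belady's rule, which discards the item needed furthest in the future \cite{belady}. This is a main reason for predicting demand, and privacy is a reason for doing so on the users' own devices.

Pervej and Molisch proposed a hierarchical federated learning method for this task \cite{pervej}. Their request model has two independent parts. The content that a user picks depends on its own history and can be learned. Whether the user is active at a given time is decided by chance. Users predict their next content and share the predictions with the edge server. The method is assessed by prediction accuracy. Its journal version expects caching metrics to follow accuracy and leaves their evaluation open \cite{pervej2}.

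This model raises a question that no improvement in training can settle. Even if every user predicts perfectly, the server does not know how their streams will interleave, and Belady's rule depends on that order. How much backhaul traffic does the missing information cost, and how far ahead must users predict?

Several works study users that know their own future. Following Cao \textit{et al.} \cite{cao}, Barve \textit{et al.} obtained a tight competitive ratio of order $\log\min\{U,k\}$ for $U$ users with \emph{disjoint} items and a cache of size $k$ \cite{barve}. Katti and Ramachandran allowed shared items, as video caching requires \cite{katti}. In their model the randomized ratio is of order $\log k$, the same as without any prediction \cite{fiat}. Kumar \textit{et al.} considered interleaved access graphs \cite{kumar}. In all of these works, an adversary chooses the interleaving.

A second line of work supplies predicted arrival \emph{times} \cite{lykouris,rohatgi,wei}. Skachkov \textit{et al.} bounded the cost of following them by $\min\{\OPT+e,\,3\OPT+3e/k\}$, where $\OPT$ is the offline cost and $e$ is the total timing error \cite{skachkov}. Random activity makes the error per request grow with $k$, so neither term gives a vanishing hit-ratio gap. Lookahead into the merged stream was studied in \cite{albers}. For a known request distribution, Lund \textit{et al.} \cite{lund} and Pabbaraju and Vakilian \cite{pabbaraju} approximated the best \emph{online} policy, the latter within a factor of two. Recent work also treats independently drawn requests \cite{subset,chawla}.

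These results do not say how far the best online policy is from the offline optimum when content is predictable and activity is random. We determine this distance, up to constant factors, for unit-size items and independent Poisson activity with known, comparable rates. Theorem~\ref{thm:gap} gives the minimax hit-ratio gap in terms of the number of users, the cache size, the forecast horizon and the error rate. Theorem~\ref{thm:ratio} gives the optimal competitive ratio under exact forecasts of unlimited horizon. In particular, for $k\ge U\log U$, a deterministic policy replaces the $\log k$ of the adversarial model by a constant. Both converses hold for all randomized online policies, including those that prefetch.

\begin{table}[!t]
\caption{Main notation}
\label{tab:notation}
\centering
\footnotesize
\begin{tabular}{|c|p{5.8cm}|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$U$, $k$&Number of users; cache size\\\hline
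$N_u$, $\lambda_u$&Clock of user $u$; its rate, in $[1,\Gamma]$\\\hline
$\Lambda$&Total request rate $\sum_u\lambda_u$\\\hline
$\sigma_u$, $\hat\sigma_u$&True and forecast content sequences\\\hline
$H$, $\eta$&Forecast horizon; forecast error rate\\\hline
$a_{x,u}(t)$&Ticks of $u$ until it next requests item $x$\\\hline
$f_x(t)$, $m_x(t)$&Forecast and median time of the next request for $x$\\\hline
$G$, $R$&Minimax gap; optimal competitive ratio\\\hline
\end{tabular}
\end{table}

\section{System Model}

\subsection{Network Model}
\noindent
An edge server serves $U\ge2$ users from a cache of $k\ge1$ slots, which is initially empty. Items have unit size, and the catalog may be infinite. Each fetch over the backhaul costs one unit. A requested item that is absent must be fetched, but need not be stored. The server may also prefetch at the same cost and discard for free. We write $\ALG(T)$ for the cost of an online policy up to time $T$, and $\OPT(T)$ for the least cost with hindsight. Table~\ref{tab:notation} collects the notation.

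\subsection{Content Request Model}
\noindent
We make three assumptions.
\begin{enumerate}
\item User $u$ has a Poisson clock $N_u(t)$ of rate $\lambda_u\in[1,\Gamma]$, where $\Gamma$ is a constant. The clocks are independent, and the server knows the rates and observes the ticks.
\item At its $j$th tick, user $u$ requests $\sigma_u(j)$. The sequences $\sigma_u$ are arbitrary and may share items.
\item At time $t$, the server has seen the forecasts $\hat\sigma_u(j)$ for $j\le N_u(t)+H$, where $H\in\{1,2,\dots,\infty\}$. For each user, the indices with $\hat\sigma_u(j)\ne\sigma_u(j)$ have upper density at most $\eta\in[0,1]$.
\end{enumerate}
Both $\sigma_u$ and $\hat\sigma_u$ are fixed before the clocks run. Random sequences that are independent of the clocks are covered by conditioning. The clocks are the continuous-time counterpart of the per-slot activity in \cite{pervej}, whose simulated activity levels differ by a factor of at most four. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\Gamma$.

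\subsection{Online Caching: Preliminaries}
\noindent
An instance consists of the rates, sequences and forecasts. With $\Lambda=\sum_u\lambda_u$, the minimax hit-ratio gap is
\begin{equation}
G=\inf_{\text{policy}}\ \sup_{\text{instance}}\ \limsup_{T\to\infty}
\frac{\E[\ALG(T)-\OPT(T)]}{\Lambda T}.
\end{equation}
For $H=\infty$ and $\hat\sigma=\sigma$, the optimal competitive ratio $R$ is the infimum of the numbers $r$ for which some policy satisfies $\E[\ALG(T)]\le r\,\E[\OPT(T)]+b$ on every instance, with $b$ independent of $T$.

We use three elementary facts. First, if $D$ distinct items are requested in an interval, every schedule fetches at least $D-k$ items in that interval. Second, postponing each prefetch until the item is requested never increases the cost. Hence converses need only consider \emph{demand} policies, which fetch only on a miss.

Third, forecast errors can be handled separately. Run a policy as if every tick requested the forecast item, and fetch each mispredicted request without storing it. Let $\ERR$ count these requests, and let hats denote costs on the forecast stream. Applying the same conversion to the offline schedule gives
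\begin{equation}\label{eq:err}
\ALG\le\widehat{\ALG}+\ERR,\qquad \widehat{\OPT}\le\OPT+\ERR.
\end{equation}
We therefore describe both algorithms for exact forecasts.

After serving any request at time $t$, define
\begin{align}
a_{x,u}(t)&=\min\{j\ge1:\sigma_u(N_u(t)+j)=x\},\\
f_x(t)&=t+\min_u a_{x,u}(t)/\lambda_u,
\end{align}
with $\min\emptyset=\infty$. Given the past, item $x$ is not requested in $(t,t+r]$ with probability $\prod_u\Prob[\mathrm{Poisson}(\lambda_ur)<a_{x,u}(t)]$. This determines the conditional median $m_x(t)\in(t,\infty]$ of its next request time.

\section{Forecast-Based Eviction: Algorithm and Hit-Ratio Gap}

\subsection{Furthest-Forecast Policy}
\noindent
Algorithm~\ref{alg:ff} applies Belady's rule to forecast times, as in \cite{lykouris,wei}, and recomputes these times at each decision. Put $h=H/\Gamma$. A forecast time $f_x(t)\le t+h$ depends only on the next $H$ entries of each user, so the server can compute it.

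\begin{algorithm}[!t]
\small\DontPrintSemicolon
\KwIn{Rates $\lambda_u$; forecasts of horizon $H$}
\For{each miss, at time $t$}{
Fetch the item and add it to the cached set\;
\If{the set has $k+1$ items}{
Give each item $x$ the score $f_x(t)$ if $f_x(t)\le t+h$, and the score $\infty$ otherwise\;
Drop an item of largest score, possibly the one just fetched\;
}}
\caption{Furthest Forecast}
\label{alg:ff}
\end{algorithm}

\subsection{Minimax Hit-Ratio Gap}

\begin{Theorem}\label{thm:gap}
Under assumptions 1--3, for all $U\ge2$, $k$, $H$ and $\eta$,
\begin{align}
G&\le\min\Big\{1,\ 72\sqrt{\frac Uk}+\frac{\Gamma k}{UH}+2\eta\Big\},\label{eq:gapup}\\
G&\ge\frac1{2400}\min\Big\{1,\ \sqrt{\frac Uk}+\frac{k}{UH}+\eta\Big\}.\label{eq:gaplow}
\end{align}
Algorithm~\ref{alg:ff}, run on the forecast stream, attains the second bound in the minimum in \eqref{eq:gapup}.
\end{Theorem}

\begin{proof}[\textbf{Proof of \eqref{eq:gapup}}]
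Every demand policy has gap at most one. By \eqref{eq:err}, errors add at most $2\eta$, so assume exact forecasts. Put $\rho=k/\Lambda$. If $h<\rho$, then $\Gamma k/(UH)>1$ and there is nothing to prove. Assume $h\ge\rho$.

\emph{A partition of time.} We cut $(0,T]$ into intervals $I=(t,s]$, working backward from $s=T$. Given $s$, let $t$ be the last time in $[s-h,s]$ at which an item of score at most $s$ was dropped. If there is such a time, call $I$ \emph{full}. Otherwise put $t=\max\{0,s-h\}$. Then continue from $t$.

Let $p$ count the drops in $I$ whose item is requested again by time $s$. Let $k-q$ count the items that are cached just after time $t$ and requested in $I$. Suppose $D$ distinct items are requested in $I$. Each miss either follows one of the $p$ drops or is the first request in $I$ for an item absent just after $t$. Hence the algorithm pays at most $p+D-(k-q)$ in $I$. The offline schedule pays at least $D-k$, so the excess is at most $p+q$.

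\emph{Bounds on $p$ and $q$.} Let $\omega_u(I)$ be the oscillation (supremum minus infimum) of $N_u(r)-\lambda_ur$ over $r\in[t,s]$. An item $x$ dropped at $t'\in I$ has score above $s$. Since $t'+h>s$, it also has $f_x(t')>s$. If its next request is the $j$th tick of user $u$ and occurs by time $s$, then
\[
N_u(s)\ge j>N_u(t')+\lambda_u(s-t')\ge N_u(s)-\omega_u(I).
\]
This leaves at most $\lceil\omega_u(I)\rceil$ values of $j$. There are none unless $u$ ticks in $I$, in which case $\omega_u(I)\ge1$. Different drops have different next requests, so $p\le2\sum_u\omega_u(I)$.

If $I$ is full, all $k$ items kept at time $t$ have $f_x(t)\le s$. Each therefore equals $\sigma_u(j)$ for some $u$ and some
\[
N_u(t)<j\le N_u(t)+\lambda_u(s-t)\le N_u(s)+\omega_u(I).
\]
Counting the pairs $(u,j)$ gives $\Lambda(s-t)\ge k$. An item not requested in $I$ has $j>N_u(s)$, so $q\le\sum_u\omega_u(I)$. If $I$ is not full, we use $q\le k$. There are at most $T/h+1$ such intervals.

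Thus every interval has length at least $\rho$, except possibly the one starting at $0$. If that one is shorter, its cost is at most the number of requests in $[0,\rho]$, whose mean is $k$. Consequently
\begin{equation}\label{eq:osc}
\E[\ALG-\OPT]\le3\sum_u\E\sum_{|I|\ge\rho}\omega_u(I)+\frac{kT}h+2k.
\end{equation}

\emph{Summing the oscillations.} The partition is random, so we cover it by fixed blocks. Put $\rho_j=2^j\rho$. An interval with length in $[\rho_j,2\rho_j)$ and left endpoint in $[i\rho_j,(i+1)\rho_j)$ lies in the block $[i\rho_j,(i+3)\rho_j]$. Different intervals have different pairs $(j,i)$, and $0\le i\le T/\rho_j-1$. By Doob's inequality, the expected oscillation over a block is at most $4\sqrt{3\lambda_u\rho_j}$. Hence
\[
\E\sum_{|I|\ge\rho}\omega_u(I)\le\sum_{j\ge0}\frac{4T\sqrt{3\lambda_u\rho_j}}{\rho_j}\le24T\sqrt{\frac{\lambda_u\Lambda}k}.
\]
Substituting into \eqref{eq:osc} and using $\sum_u\sqrt{\lambda_u}\le\sqrt{U\Lambda}$ and $\Lambda\ge U$ proves \eqref{eq:gapup}.
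\end{proof}

The converse \eqref{eq:gaplow} is proved in Section~\ref{sec:converse}.

\begin{Remark}
The three terms are the costs of unknown activity, a finite horizon and wrong forecasts. For small $\varepsilon$, a worst-case gap $O(\varepsilon)$ is achievable if and only if $k=\Omega(U/\varepsilon^2)$, $H=\Omega(k/(U\varepsilon))$ and $\eta=O(\varepsilon)$. Higher accuracy addresses only the last condition.
\end{Remark}

Since $\max\{y^{-1/2},y/H\}\ge H^{-1/3}$ for all $y>0$, taking $y=k/U$ gives the following.

\begin{Corollary}
Under assumptions 1--3, $G\ge H^{-1/3}/2400$ for every $U\ge2$ and $k$, even with exact forecasts. In particular, next-request prediction leaves a constant worst-case gap.
\end{Corollary}

\section{Median-Based Eviction: Algorithm and Competitive Ratio}

\subsection{Alternating Policy}
\noindent
When the offline optimum rarely misses, a small gap can still be a large multiple of its traffic. Algorithm~\ref{alg:alt} controls this multiple. It uses the phases of \cite{fiat}, the eviction chains of \cite{lykouris} and the median rule of \cite{lund}. Alternating rules along a chain appears in \cite{rohatgi,skachkov}. Our contribution is the analysis under random activity.

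Split the request stream greedily into \emph{phases}, each a maximal run with at most $k$ distinct items. In the first phase, store every item. In a later phase, let $S$ be the set of $k$ items of the previous phase. An item of $S$ is \emph{pending} until its first request in the current phase. A requested item outside $S$ is \emph{new}.

The eviction caused by the first request for a new item starts a \emph{chain}. If the item that a chain evicted last is requested again in the phase, the resulting eviction continues that chain. The \emph{candidates} at an eviction are the $k$ items cached before the fetch. At most $k-1$ of them have been requested in the phase, so some candidate is pending.

\begin{algorithm}[!t]
\small\DontPrintSemicolon
\KwIn{Rates $\lambda_u$; forecasts of unlimited horizon}
\For{each phase after the first}{
Restore the cache to $S$ before serving the first request\;
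\For{each miss in the phase, at time $t$}{
\eIf{this eviction is odd-numbered in its chain}{
\textbf{M:} evict a candidate of largest $m_x(t)$\;}{
\textbf{P:} evict a pending candidate of largest $f_x(t)$\;}
Fetch and store the requested item\;
}}
\caption{Alternating Median and Forecast}
\label{alg:alt}
\end{algorithm}

\begin{Theorem}\label{thm:ratio}
Suppose assumptions 1--3 hold with exact forecasts and $H=\infty$. For all $U\ge2$ and $k$,
\begin{equation}
R=\Theta\Big(1+\frac{V\log V}{k}\Big),\qquad V=\min\{U,k\}.
\end{equation}
The upper bound is attained by the deterministic Algorithm~\ref{alg:alt} if $U\le k$, and by randomized marking if $U>k$.
\end{Theorem}

We prove the upper bound in this section and the converse in Section~\ref{sec:converse}. The difficulty is that an M-eviction only reduces the time left in the phase from $\tau$ to about $\sqrt{\tau\log k}$, while phases can be arbitrarily long. We show that a constant number of such steps suffices. Near the end of a long phase, either enough items are idle, and rule M finds one, or almost all items are requested within a short window. In the second case it is unlikely that two users are both about to reach pending items, so rule P knows their order.

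\subsection{Reduction to One Phase}
\noindent
Let $c\in[1,k]$ be the number of new items of a phase. A completed phase and its predecessor contain $k+c$ distinct items. Summing over the phases after the first that start by time $T$ therefore gives
\begin{equation}\label{eq:clean}
\textstyle\sum c\le2\,\OPT(T)+k.
\end{equation}
Randomized marking pays $O(c\log(2k))$ per phase in expectation \cite{fiat}, which settles $U>k$. From now on, assume $U\le k$ and put $\ell=\ln k$ and $\delta=k/(4\Gamma U)\ge1/(4\Gamma)$.

Fix a phase after the first. Condition on the history through its first request, and restart time and the clocks there. Let $c(t)$ count the new items requested by time $t$, including that first one. An M-eviction of $x$ at time $t$ is a \emph{success} if $x$ is not requested before $m_x(t)$. Let $Z$ be the number of successes. The following facts hold on every sample path.

\textbf{(F1)} \emph{At any eviction, every set of more than $c$ items of $S$ contains a candidate.} Indeed, the $k$ candidates lie among the $k+c(t)$ items that are in $S$ or new.

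\textbf{(F2)} \emph{If $y$ items are pending, at most $y+c$ M-evictions remain in the phase.} A pending item is evicted at most once before it is requested, so at most $y$ P-evictions remain. The two rules alternate in each of the $c$ chains.

\textbf{(F3)} \emph{A chain has at most $1+\tau/\delta$ successes in any interval of length $\tau$.} The expected number of requests within time $\delta$ is at most $k/4$. Hence some candidate is requested within that time with probability at most $1/4$, and has $m_x(t)\ge t+\delta$.

By (F2), $Z\le2k$ and a phase costs $O(k)$. We may therefore assume that $k$ exceeds any fixed constant. The restoration after the phase costs at most $c$, at least half of all evictions are M-evictions, and each of these succeeds with conditional probability at least $1/2$. The expected cost of the phase is thus at most $4\E[Z]+\E[c]$. We will show that
\begin{equation}\label{eq:goal}
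\E[Z\,\one\{\text{the phase ends}\}]=O(1+\ell/\delta)\,\E[c].
\end{equation}
At most one phase fails to end. Summing over phases and using \eqref{eq:clean} then gives the ratio $O(1+U\ell/k)$. This is $O(1+(U/k)\log U)$, because $U\ell/k\le1$ for $U\le\sqrt k$ and $\ell\le2\ln U$ otherwise.

\subsection{Properties of Random Activity}
\noindent
Write $a_{x,u}=a_{x,u}(0)$. For $z\in\mathbb Z^U$, define
\[
A(z)=\{x\in S:z_u<a_{x,u}\text{ for all }u\},\quad Y(z)=|A(z)|.
\]
Then $A(N(t))$ is the set of items of $S$ not requested by time $t$. Increasing one coordinate of $z$ by one removes at most one item from $A(z)$. Vector inequalities and shifts $z\pm w$ by a scalar are coordinatewise.

For an integer time $s\ge1$, put
\[
\ell_s=\ln(ks),\qquad B=C_1\sqrt{s\ell_s},\qquad\beta=8B/s,
\]
where $C_1\ge1$ is a large constant. In this subsection $s\ge s_0=C_0\ell$, with $C_0$ so large that $\beta\le1$. Note that $1/\beta\le B$. Call $z$ \emph{typical} if $|z_u-\lambda_us|\le B$ for all $u$. Call an event \emph{negligible} if its probability is $O((ks)^{-15})$. By Chernoff's bound, $N(s)$ is typical outside a negligible event.

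The mass function $\pi_u$ of $N_u(s)$ satisfies $\pi_u(i-1)/\pi_u(i)=i/(\lambda_us)$. Hence
\begin{align}
\pi_u(i-1)&\le e^{\beta/2}\pi_u(i)&&\text{if }i\le\lambda_us+4B,\label{eq:pmf1}\\
\Big|\ln\frac{\pi_u(i-1)}{\pi_u(i)}\Big|&\le\beta&&\text{if }|i-\lambda_us|\le4B.\label{eq:pmf2}
\end{align}

The first lemma says that if no user has reached its threshold, then few users are near theirs.

\begin{Lemma}\label{lem:few}
Fix $a\in(\mathbb Z\cup\{\infty\})^U$ and $L\ge0$. With probability at most $e^{-L/5}$, the vector $z=N(s)$ is typical, satisfies $z<a$, and has $\sum_ue^{-\beta(a_u-z_u)}>L+1$.
\end{Lemma}
\begin{proof}[\textbf{Proof}]
We may assume $a\ge1$. For typical $z$, the users with $a_u>\lambda_us+2B$ contribute at most $Ue^{-\beta B}\le1$ to the sum. For every other user, put $X_u=e^{-\beta(a_u-z_u)}\one\{z_u<a_u\}$. By \eqref{eq:pmf1},
\begin{align*}
\E[X_u]&\le\sum_{g\ge1}e^{-\beta g/2}\pi_u(a_u)\le2\pi_u(a_u)/\beta,\\
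\Prob[z_u\ge a_u]&\ge\sum_{0\le i\le1/\beta}\pi_u(a_u+i)\ge\pi_u(a_u)/(2\beta).
\end{align*}
Thus $\E[\one\{z_u<a_u\}(1+X_u/4)]\le1$. Independence and $1+X_u/4\ge e^{X_u/5}$ give $\E[\one\{z<a\}e^{\sum X_u/5}]\le1$. Markov's inequality completes the proof.
\end{proof}

Call $z$ \emph{regular} if it is typical and every $x\in A(z)$ has $\sum_ue^{-\beta(a_{x,u}-z_u)}\le100\ell_s+1$. By Lemma~\ref{lem:few}, $N(s)$ is regular outside a negligible event. The next lemma shows that an item that survives until $s$ usually had a late median all along.

\begin{Lemma}\label{lem:median}
Let $z$ be regular, $x\in A(z)$ and $\nu\ge1$. Given $N(s)=z$, with probability $1-O(s\ell_se^{-\nu})$,
\begin{equation}\label{eq:median}
m_x(t)\ge s-\varphi(s-t)\quad\text{for all }t\in[0,s],
\end{equation}
where $\varphi(\tau)=4\Gamma(\beta\tau+\sqrt{\nu\tau}+\nu)$.
\end{Lemma}
\begin{proof}[\textbf{Proof}]
Fix an integer $i\in[0,s]$ and consider all $t\ge0$ with $\lceil t\rceil=i$. Put $\tau=s-i$ and
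\[
\theta=\max\{\beta,\min\{1,\sqrt{\nu/\tau}\}\},\qquad r=3\Gamma\theta\tau+\nu/\theta,
\]
with $\theta=1$ if $\tau=0$. Then $r\le\varphi(\tau)\le\varphi(s-t)$, so it suffices to show $m_x(t)\ge s-r$. This is trivial if $r\ge\tau+1$.

Otherwise, Chernoff's bound and $N_u(t)\le N_u(i)$ show that, given the past at $t$, the probability of a request for $x$ by time $s-r$ is at most
\[
Q_i=\sum_ue^{\lambda_u(\tau+1-r)(e^\theta-1)-\theta(a_{x,u}-N_u(i))}.
\]
Now condition on $N(s)=z$. The variable $z_u-N_u(i)$ is binomial with parameters $z_u$ and $\tau/s$, and $z_u/s\ge\lambda_u-\beta$. Therefore
\[
\E\big[e^{-\theta(z_u-N_u(i))}\mid N(s)=z\big]\le e^{-(\lambda_u-\beta)\tau(\theta-\theta^2/2)}.
\]
Using $e^\theta-1\le\theta+\theta^2$ and $\beta\le\theta\le1$, we obtain
\begin{align*}
\E[Q_i\mid N(s)=z]&\le e^{2\Gamma+3\Gamma\theta^2\tau-\theta r}\sum_ue^{-\beta(a_{x,u}-z_u)}\\
&=O(\ell_se^{-\nu}).
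\end{align*}
If $Q_i<1/2$, then $m_x(t)\ge s-r$. Apply Markov's inequality and a union bound over $i$.
\end{proof}

Call $s$ \emph{long} if $s>\ell^{1000}$. For long $s$, let $d$ be the power of two with $d\le s<2d$, and put $w=\lceil d^{1/100}\rceil$. Since $k$ is large,
\begin{equation}\label{eq:scales}
\ell_s=O(w^{1/10}),\qquad w^{20}\le1/\beta\le B.
\end{equation}
At such times, the number of pending items cannot fall abruptly.

\begin{Lemma}\label{lem:collapse}
If $s$ is long, then outside a negligible event $z=N(s)$ satisfies
\begin{equation}\label{eq:collapse}
Y(z-w)\le2Y(z+w)+w^2.
\end{equation}
\end{Lemma}
\begin{proof}[\textbf{Proof}]
Put $j=40\lceil\ell_s\rceil$, $L=j^2$ and $W=12wL$. By \eqref{eq:scales}, $W\le1/\beta$ and $2LW\le w^2$. Fix an integer $y\in[0,k]$, and let $\mathcal E_y$ be the event that $z$ is typical and $Y(z+w)\le y$.

For a set $J\subseteq S$ of size $j$, put $b_u=w+\min_{x\in J}a_{x,u}$. Then $J\subseteq A(z-w)$ means $z<b$, and $J\subseteq A(z+w)$ means $z<b-2w$. For $z<b$, let $\mathcal D=\{u:z_u\ge b_u-W\}$. Each user in $\mathcal D$ has $e^{-\beta(b_u-z_u)}\ge1/e$. By Lemma~\ref{lem:few}, the probability that $z$ is typical, $z<b$ and $|\mathcal D|>L$ is at most $e^{-(L/e-1)/5}\le k^{-j}$.

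Partition $\{z<b\}$ into boxes by fixing $\mathcal D$ and the coordinates outside $\mathcal D$. Consider a box that has $|\mathcal D|\le L$ and meets $\mathcal E_y$. All its points satisfy $Y(z+w)\le y+LW$. Each free coordinate takes $W$ values, whose probabilities differ by a factor of at most $e$, by \eqref{eq:pmf2}. Given the box, $z<b-2w$ therefore fails with probability at most $2ewL/W<1/2$. Summing over boxes gives
\begin{multline*}
\Prob[\mathcal E_y,\ J\subseteq A(z-w)]\le k^{-j}\\
+2\,\Prob[Y(z+w)\le y+LW,\ J\subseteq A(z+w)].
\end{multline*}
Summing over $J$ gives
\[
\E\Big[\one_{\mathcal E_y}\binom{Y(z-w)}j\Big]\le1+2\binom{y+LW}j.
\]
For $n\ge j$ we have $\binom{2n}j\ge2^j\binom nj$. Hence $\mathcal E_y$ and $Y(z-w)\ge2(y+LW)$ hold together with probability at most $3\cdot2^{-j}$. A union bound over $y$ proves the lemma.
\end{proof}

At a long time $s$, with $z=N(s)$, say that user $u$ is \emph{close} to $x\in A(z-w)$ if $a_{x,u}\le z_u+w$. Let $Y_{-u}$ be defined like $Y$, but without the condition on user $u$. There is a \emph{tie} at $s$ if $z$ is typical, $Y_{-u}(z+w)\le2w^2$ for every $u$, and two different users are each close to some item of $A(z-w)$.

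The last lemma shows that ties are rare. Its proof varies one coordinate at a time, in the spirit of isolation lemmas \cite{mulmuley,beier}. The bound must not grow with $U$ or $k$, and this is where Lemmas~\ref{lem:few} and~\ref{lem:collapse} enter.

\begin{Lemma}\label{lem:tie}
For each power of two $d$, the probability of a tie at some long $s\in[d,2d)$ is $O(w^{-12})$.
\end{Lemma}
\begin{proof}[\textbf{Proof}]
Fix $s$, items $x,y\in S$, possibly equal, and users $u\ne v$. Define two events for $z=N(s)$. Both require that $x,y\in A(z-w)$ and that $v$ is close to $y$. In addition,
\begin{itemize}
\item $\mathcal E$ requires that $z$ is typical, $u$ is close to $x$, and $Y_{-u}(z+w)\le2w^2$;
\item $\mathcal E'$ requires $a_{x,u}-z_u\le w^{20}$ and $Y(z+w)\le2w^2$.
\end{itemize}
A tie at $s$ implies $\mathcal E$ for some $(x,u,y,v)$.

Fix all coordinates except $z_u$. The values of $z_u$ that realize $\mathcal E$ lie in $[a_{x,u}-w,a_{x,u}+w)$. If there is such a value, then every value in $[a_{x,u}-w^{20},a_{x,u}-w]$ realizes $\mathcal E'$, because lowering $z_u$ enlarges $A(z-w)$ and $Y\le Y_{-u}$. By \eqref{eq:pmf2} and \eqref{eq:scales}, the probabilities of all these values differ by a factor of at most $e^2$. Therefore
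\begin{equation}\label{eq:switch}
\Prob[\mathcal E]=O(w^{-19})\,\Prob[\mathcal E'].
\end{equation}

We now count the tuples $(s,x,u,y,v)$ for which $\mathcal E'$ holds. Outside negligible events, every long $s\in[d,2d)$ has the following properties.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:collapse} holds.
\item[(b)] Each $x\in A(z-w)$ has at most $w$ users with $a_{x,u}-z_u\le w^{20}$. This is Lemma~\ref{lem:few} with thresholds $a_{x,u}+w$, since each such user contributes at least $e^{-2}$.
\item[(c)] Every user ticks at least $2w$ times in $(s,s+4w]$, by Chernoff's bound.
\end{enumerate}
By (a), $\mathcal E'$ implies $Y(z-w)\le5w^2$. The sets $A(N(s)-w)$ decrease with $s$, so at most $5w^2$ items appear as $x$ or $y$ over the whole range of $s$. By (c), an item with a close user at time $s$ has left these sets by time $s+4w$. Each $y$ thus appears for at most $4w$ values of $s$. Given $(s,x,y)$, property (b) leaves at most $w^2$ pairs $(u,v)$. The count is therefore at most $100w^7$.

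The count never exceeds $dk^4$, so the negligible events add $O(1)$ to its expectation. Summing \eqref{eq:switch} over all tuples proves the lemma.
\end{proof}

\subsection{Cost of a Phase}

\begin{proof}[\textbf{Proof of \eqref{eq:goal}}]
Since $Z\le2k$, negligible events contribute $O(1)$ to $\E[Z]$, even when summed over all $s$. We discard them.

Suppose the phase ends. If $2c\ge k$, then $Z\le3c$ by (F2). Otherwise let $s^*$ be the largest integer $s\ge0$ with $Y(N(s))>2c$. Exactly $c$ items are pending at the end of the phase, so $s^*$ is finite and the phase is still running at $s^*$. By (F3) there are $O(c)$ successes in $[s^*,s^*+1]$, and by (F2) at most $3c$ afterward. It remains to count the successes before $s^*$. If $s^*<s_0$, then (F3) bounds their number by $O(1+\ell/\delta)c$.

For $s=s^*\ge s_0$ we use the following observation. Suppose more than $c$ items of $A(N(s))$ satisfy \eqref{eq:median}. By (F1), one of them is a candidate at every eviction up to time $s$. After a success at time $s-\tau$, the next eviction of the same chain therefore occurs no earlier than $s-\varphi(\tau)$.

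\emph{Short phases: $s_0\le s^*\le\ell^{1000}$.} Take $\nu=3001\ln\ell$. For $s$ in this range we have $\ell_s=O(\ell)$. Using $\sqrt{\nu\tau}\le\tau/\sqrt\ell+\nu\sqrt\ell$, we get
\[
\varphi(\tau)\le\gamma\tau+\ell,\qquad\gamma=O\big(\max\{\sqrt{\ell/s},\ell^{-1/2}\}\big).
\]
Here $\gamma=O(1)$ and $\gamma^{2000}s=O(\ell)$. When the observation applies, $2000$ successes thus bring a chain within $O(\ell)$ of $s$. By (F3), there are then $O(1+\ell/\delta)c$ successes in total.

The observation may fail to apply, and this failure may be correlated with $c$. For fixed $s$, let $\mathcal R_s$ be the event that the phase is running at $s$ and $N(s)$ is regular. Let $\mathcal F_s$ be the event that $A(N(s))$ is nonempty and at least half of its items violate \eqref{eq:median}. If $s^*=s$ and $\mathcal F_s$ does not occur, the observation applies. In any case, (F3) bounds the number of successes before $s$ by $O(s)\,c(s)$.

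Both $\mathcal R_s$ and $c(s)$ are determined by $N(s)$, and $c(s)\le c$ on $\mathcal R_s$. Conditioning on $N(s)$ and applying Lemma~\ref{lem:median} with Markov's inequality gives
\[
\E[c(s)\one_{\mathcal R_s}\one_{\mathcal F_s}]=O(s\ell e^{-\nu})\,\E[c].
\]
The failures therefore contribute at most
\[
\sum_{s\le\ell^{1000}}O(s^2\ell e^{-\nu})\,\E[c]=O(\E[c]).
\]

\emph{Long phases: $s=s^*>\ell^{1000}$.} Put $z=N(s)$ and $I=[s-\sqrt w,s+\sqrt w]$, and take $\nu=20\ell_s$. Outside negligible events, $z$ is regular, every item of $A(z)$ satisfies \eqref{eq:median}, inequality \eqref{eq:collapse} holds, and
\begin{equation}\label{eq:local}
|N_u(t')-N_u(t)-\lambda_u(t'-t)|\le\sqrt w/2
\end{equation}
for all $u$ and $t,t'\in I$. The last property follows from the maximal form of Chernoff's bound and \eqref{eq:scales}. It implies that each user ticks fewer than $w/\Gamma$ times in $I$.

For $\tau\le s$ we now have $\varphi(\tau)=O(\sqrt{\tau\ell_s}+\ell_s)$. After ten successes, a chain is therefore within $O(\ell_ss^{1/1024})\le\sqrt w$ of $s$. It remains to bound the number $Z'$ of successes in $[s-\sqrt w,s)$.

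Items pending at the start of $I$ lie in $A(z-w)$. Also $Y(z+w)\le Y(N(s+1))\le2c$. Hence \eqref{eq:collapse} and (F2) give
\begin{equation}\label{eq:crude}
Z'\le5c+w^2.
\end{equation}
We show that $Z'=O(c)$ in each of three cases.

\emph{Case 1: $c\ge w^2$.} This follows from \eqref{eq:crude}.

\emph{Case 2: more than $c$ items of $S$ are not requested in $I$.} At an eviction at time $t\in[s-\sqrt w,s)$, one such item $x$ is a candidate, by (F1). By \eqref{eq:local}, $a_{x,u}(t)>\lambda_u(s-t)+\sqrt w/2$ for every $u$. Given the past at $t$, the probability of a request for $x$ by time $s$ is then at most $Ue^{-\Omega(\sqrt w)}<1/2$. So $m_x(t)\ge s$, and each chain contributes at most one success to $Z'$.

\emph{Case 3: at most one user is close to items of $A(z-w)$.} Suppose rule P evicts $x$ at time $t\in[s-\sqrt w,s)$ and user $u$ requests $x$ by time $s$. Then $a_{x,u}\le z_u$, so $u$ is the only close user. By (F1), some $y\in A(z)$ is a pending candidate. We have $a_{y,u}>a_{x,u}$, and for $v\ne u$,
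\[
\frac{a_{y,v}-N_v(t)}{\lambda_v}>\frac w\Gamma>\frac{a_{x,u}-N_u(t)}{\lambda_u}.
\]
Hence $f_y(t)>f_x(t)$, contradicting rule P. A P-eviction in $[s-\sqrt w,s)$ is therefore the last eviction of its chain before $s$, and $Z'\le c$.

If none of the cases holds, there is a tie at $s$. To see this, note that an item counted by $Y_{-u}(z+w)$ is not requested in $I$ by any user other than $u$. It is either one of at most $c$ items not requested in $I$, or one of at most $w$ items that $u$ requests in $I$. So $Y_{-u}(z+w)\le c+w\le2w^2$.

By \eqref{eq:crude} and Lemma~\ref{lem:tie}, ties add at most $\sum_dO(w^{-10})=\sum_dO(d^{-1/10})=O(1)$ to $\E[Z]$, where $d$ runs over powers of two. Since $c\ge1$, this proves \eqref{eq:goal} and the upper bound of Theorem~\ref{thm:ratio}.
\end{proof}

\begin{Remark}
If $H=\infty$ but the forecasts contain errors, \eqref{eq:err} gives expected cost $O(R)\,\E[\OPT+\ERR]$, up to a term independent of $T$. The constants in the upper bound of Theorem~\ref{thm:ratio} are very large, so it identifies the order of $R$ and is not a numerical guarantee.
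\end{Remark}

\section{Converse Results and Discussions}\label{sec:converse}
\noindent
All instances below have $\lambda_u=1$, and the online policy is a possibly randomized demand policy. A \emph{fresh} item is one that has not appeared before. If $X(t)$ is bounded and determined by the past, then
\begin{equation}\label{eq:comp}
\E\sum_{\text{ticks }t\le T\text{ of }u}X(t-)=\E\int_0^TX(t)\,dt.
\end{equation}

\subsection{Converse for the Hit-Ratio Gap}

\begin{proof}[\textbf{Proof of \eqref{eq:gaplow}}]
\emph{Unknown activity.} Forecasts are exact in this part. First let $U<2k$. Put $m=\lfloor(U+1)/3\rfloor$, so that $U/4\le m\le k$, and write $k=nm+r$ with $0\le r<m$. Let $2m$ users each cycle through $n$ private items. Let $r$ users each repeat one private item. The remaining users request fresh items.

A hit on a cyclic item requires that item to be cached at $n$ consecutive ticks of its owner, ending with the hit. Suppose the cache holds $X_1$ cyclic and $X_2\le r$ repeated items. Then $X_1/n+X_2\le m+r$. By \eqref{eq:comp}, the online policy has at most $(m+r)T$ expected hits.

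The offline schedule keeps the $r$ repeated items. It pairs the cyclic users and gives each pair $n$ slots. Split the ticks of a pair into blocks of $200n$. Within a block, the difference of the two tick counts is a simple random walk $\xi_i$. Call the user with more ticks the \emph{leader}, breaking ties arbitrarily, and put $\xi^*=\max_{i\le2n}|\xi_i|$. The schedule ends each block holding the leader's $n$ items. In every block after the first, it obtains at least as many hits as the leader has ticks, minus $\xi^*$.

This is clear if the leader is unchanged. Otherwise, discard the $\min\{\xi^*,n\}$ old items that are needed last. Discard each other old item right after its hit, and store the new leader's items as they arrive. After $i_1$ ticks of the old leader and $i_2$ of the new one, the pair uses
\[
\max\{n-\xi^*-i_1,0\}+\min\{i_2,n\}
\]
slots. This is at most $n$ during the first $2n$ ticks, since $i_2\le i_1+\xi^*$. By then the old items are gone, having given at least $n-\xi^*$ hits. The new leader misses only $n$ times, which proves the claim.

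The second and fourth moments give $\E|\xi_i|\ge\sqrt{i/3}$, and Doob's inequality gives $\E[\xi^*]\le2\sqrt{2n}$. The expected number of hits per block is thus at least
\[
100n+\tfrac12\sqrt{200n/3}-2\sqrt{2n}\ge100n+\sqrt n.
\]
The long-run offline hit rate is therefore at least $m+r+m/(100\sqrt n)$. Since $n\le k/m$, we get $G\ge\sqrt{U/k}/800$.

If $U\ge2k$, let each of $2k$ items be repeated by $g=\lfloor U/(2k)\rfloor$ users, and let the other users request fresh items. The online hit rate is at most $gk$. Treating each group as one user of rate $g$, the schedule above with $n=1$ has hit rate at least $gk+gk/100$. Since $gk\ge U/4$, we get $G\ge1/400$. This proves \eqref{eq:gaplow} whenever $U>k$.

\emph{Finite horizon and errors.} Let $U\le k$, $b=\lfloor k/U\rfloor$ and $n\ge16b$. Each user's sequence consists of periods of length $4n$. The first $4n-b$ requests of a period are fresh items with names fixed in advance. The last $b$ repeat a uniformly random set of $b$ among the first $n$. All these sets are independent. Using $b$ slots per user, the offline schedule has hit ratio $b/(4n)$.

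Suppose the random set of a period is hidden from the policy until tick $2n$ of that period. Only items held throughout ticks $n+1,\dots,2n$ can give a hit. Each of the first $n$ items held this long is repeated with conditional probability $b/n$. By \eqref{eq:comp}, applied to the number of cached items of each user, the expected number of items so held by time $T$ is at most $kT/n$. Since $k\le2bU$, the online hit ratio is at most $2b^2/n^2\le b/(8n)$.

The gap averaged over these instances is thus at least $b/(8n)$. The normalized gap of a demand policy is at most one, so the reverse Fatou lemma gives a fixed instance with at least this gap.

For finite $H$, use exact forecasts and $n=\max\{16b,H\}$. The random set is hidden because $2n+H\le4n-b$. This gives $G\ge\min\{1,k/(UH)\}/128$. For $\eta>0$, use $n=\max\{16b,\lceil b/\eta\rceil\}$ and let the forecasts show fresh items in place of the repeats. Their error rate is $b/(4n)\le\eta$, and we get $G\ge\eta/128$. The largest of the three lower bounds is at least their average, which proves \eqref{eq:gaplow}.
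\end{proof}

\subsection{Converse for the Competitive Ratio}

\begin{proof}[\textbf{Proof of the lower bound in Theorem~\ref{thm:ratio}}]
Clearly $R\ge1$. Let $U\le k$. Divide $k+1$ items among the users as evenly as possible, and let each user cycle through its at most $2k/U$ items. Some item is always absent, so the conditional mean time to the next miss is at most $2k/U$. Hence $\E[\ALG(T)]\ge UT/(2k)-1$.

Split time into epochs, each ending as soon as all users have ticked. Their lengths are independent with mean $\sum_{i\le U}1/i\ge\ln U$. In each epoch, some item is not requested before the final tick. The offline schedule holds the other $k$ items throughout the epoch. After the initial loading, it pays at most one fetch to change its cache and one at the final tick. Its long-run cost per unit time is at most $2/\ln U$, so $R\ge U\ln U/(4k)$.

If $U>k$, let each of $k+1$ items be repeated by $g$ or $g+1$ users, where $g=\lfloor U/(k+1)\rfloor$. The online miss rate is at least $g$. End an epoch when all items have been requested. Its mean length is at least $\ln(k+1)/(2g)$, and the same offline schedule gives $R\ge\ln(k+1)/4$.
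\end{proof}

\subsection{Performance Comparisons}
\noindent
Table~\ref{tab:comp} compares Theorem~\ref{thm:ratio} with earlier ratios. Under adversarial activity, sharing items removes the benefit of per-user prediction in order terms. Under Poisson activity with comparable rates, prediction gives a constant ratio once the cache has about $\log U$ slots per user. This is smaller even than the adversarial ratio for disjoint items. When $U\ge k$, the ratio returns to order $\log k$.

\begin{table}[!t]
\caption{Optimal randomized competitive ratios, $V=\min\{U,k\}\ge2$}
\label{tab:comp}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Forecasts}&\textbf{Activity}&\textbf{Items}&\textbf{Ratio}\\\hline
None&Adversarial&Shared&$\Theta(\log k)$ \cite{fiat}\\\hline
Exact, $H=\infty$&Adversarial&Disjoint&$\Theta(\log V)$ \cite{barve}\\\hline
Exact, $H=\infty$&Adversarial&Shared&$\Theta(\log k)$ \cite{katti}\\\hline
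Exact, $H=\infty$&Poisson&Shared&$\Theta(1+\frac Vk\log V)$\\\hline
\end{tabular}
\end{table}

The converses are worst-case statements over content sequences. A particular content model, such as the one simulated in \cite{pervej}, may allow a smaller gap. Our analysis does not cover unequal item sizes, correlated activity, or content that depends on the clocks.

\section{Conclusion}
\noindent
We determined, up to constants, the worst-case value of per-user prediction for one shared cache with unit-size items and independent Poisson activity of known, comparable rates. Unknown activity costs $\Theta(\min\{1,\sqrt{U/k}\})$ in hit ratio, and a finite horizon and forecast errors add separate terms. With exact forecasts of unlimited horizon, a bounded competitive ratio is possible exactly when $k=\Omega(U\log U)$. A predictor intended to guarantee near-optimal backhaul traffic must therefore look many times $k/U$ requests ahead, in addition to being accurate.

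\end{document}
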